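# How Patient Must a Herd Be? The Critical Horizon of Discounted Herding Mean Field Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stationary mean field games (MFGs) that reward agents for following the crowd, and ask how patient the agents must be for a crowd to form. Under the average-reward criterion these games lie in the fully herding class of Zeng, Bhatt, Koppel and Ganesh. We show that under discounting there is a critical horizon, and that it is proportional to the size of the game.

Take $S$ states, $A$ actions, effective horizon $H=1/(1-\gamma)$, the reward $r(s,a,\mu)=\mu(s)$, and transition probabilities within 10% of uniform. If $H\ge 21SA$, a deterministic equilibrium exists, and a local best-response algorithm finds an $\epsilon$-equilibrium in $O(S^2/\epsilon)$ steps. If $H\le SA/1100$, there are games in which every equilibrium is randomized and spreads the population uniformly. If $H\le(SA)^{1-\eta}$ for a fixed $\eta>0$, computing an approximate equilibrium is PPAD-hard.

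The positive result extends to arbitrary uniformly ergodic kernels, at a horizon polynomial in $S$, $A$ and the mixing time. Its proof rests on a discrete Poincaré lemma for the deterministic policies of a Markov decision process.

## 1 INTRODUCTION

A mean field game (Huang et al., 2006; Lasry and Lions, 2007) describes a large population of identical agents who interact through their state distribution. A stationary equilibrium is a policy that is optimal against the distribution it induces. Finding one is intractable in general (Yardim et al., 2024), so algorithms rely on structure such as contraction or monotonicity.

Zeng et al. (2025) identified a further structure, which allows multiple equilibria. In their *fully herding* games, a deviation that benefits one agent also raises the welfare when the whole population adopts it. The basic example is the *follow-the-crowd game*, with reward $\mu(s)$ and transitions that do not depend on the mean field $\mu$.

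Their results concern the average reward, whereas much of the learning literature uses a discount factor $\gamma$ (Guo et al., 2019). They remark that their analysis carries over to discounting, but this presupposes that the discounted game still herds. The two criteria differ as follows.

- *Average reward.* An agent values a state by how often it visits that state. The same frequencies determine the crowd, so the interaction is symmetric.
- *Discounted reward.* An agent values early visits more than late ones, while the crowd counts all visits equally. This creates an asymmetry of relative size $1-\gamma$.

We ask **how large the horizon $H=1/(1-\gamma)$ must be for herding to survive**. One might expect it to suffice that $H$ exceeds the mixing time, as it does for crowd-averse agents (Remark 2). A direct perturbation argument suggests something much worse: it requires $H$ to exceed the inverse of the smallest gap between the mean fields of deterministic policies, and this gap can be arbitrarily small. We show that the right scale is the number of state-action pairs.

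### 1.1 Main Contributions

1. We prove that a strongly herding game has an ordinal potential once $H$ exceeds a threshold that does not depend on any gap (Theorem 1). The threshold is $O(SA)$ for well-conditioned games. For the follow-the-crowd game with any uniformly ergodic kernel, it is polynomial in $S$, $A$ and the mixing time. Above the threshold a deterministic equilibrium exists and local best responses reach one.

2. We show that the order $SA$ is optimal, up to an absolute constant (Theorem 2). Below it the crowd can disperse completely, even when the chain mixes in constant time.

3. We show that computational tractability changes at the same exponent (Theorem 3). Approximate equilibria of the follow-the-crowd game are PPAD-hard at every horizon from $2$ to $(SA)^{1-\eta}$.

| | Criterion | Game | Result |
|---|---|---|---|
| Zeng et al. (2025) | Average | Fully herding | Solvable |
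| Yardim et al. (2024) | Discounted | General Lipschitz reward and kernel | PPAD-complete |
| **This work** | $H\ge21SA$ | $r=\mu(s)$, nearly uniform kernel | Deterministic equilibrium; time polynomial in $1/\epsilon$ |
| **This work** | $H\le SA/1100$ | Same | May have no deterministic equilibrium |
| **This work** | $2\le H\le(SA)^{1-\eta}$ | Same | PPAD-hard |

*Table 1: Criteria, game classes and results.*

### 1.2 Related Work

The closest hardness results are those of Yardim et al. (2024). They treat stationary games with general Lipschitz rewards and transitions, and finite-horizon games with general linear rewards. Theorem 3 needs only the single reward $\mu(s)$ and a fixed, nearly uniform kernel. Neumann (2020) proves that finite MFGs have stationary equilibria in mixed strategies.

For monotone and mildly non-monotone MFGs in continuous time, uniqueness at small discount rates is studied by Cardaliaguet and Porretta (2019) and Cirant and Porretta (2021). In growth theory, Boldrin and Montrucchio (1986) showed that heavy discounting permits essentially arbitrary dynamics, which is an ancestor of our lower bounds.

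Ordinal potentials are due to Monderer and Shapley (1996). Games close to a potential game have convergence guarantees to approximate equilibria (Candogan et al., 2013). We obtain exact equilibria because our error is quadratic in the size of a deviation. Our proofs borrow convex clustering (Pelckmans et al., 2005; Hocking et al., 2011) and a hierarchical construction in the spirit of Whitney (1935). The hardness proof starts from the threshold games of Papadimitriou and Peng (2021).

## 2 FORMULATION

There are $S\ge2$ states and $A\ge2$ actions. Action $a$ in state $s$ gives reward $r(s,a,\mu)\in[0,1]$ and next-state distribution $P_{sa}$, which does not depend on $\mu$.

Policies are stationary and may be randomized. A policy $\pi$ has a transition matrix $P^\pi$ with rows $P^\pi_s$, a reward vector $r^\pi(\mu)$, and a stationary distribution $\nu^\pi$, which is its induced mean field. Under Assumption 1 below, $\nu^\pi$ is unique and positive. The set $\mathcal K$ of all $\nu^\pi$ is a polytope (Puterman, 1994). The average reward and the welfare are
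$$J(\pi,\mu)=\langle\nu^\pi,r^\pi(\mu)\rangle,\qquad \ell(\pi)=J(\pi,\nu^\pi).$$

Fix $\gamma\in(0,1)$ and put $\lambda=1-\gamma=1/H$. Let $V^{\pi,\mu}=(I-\gamma P^\pi)^{-1}r^\pi(\mu)$. Let $V^\mu$ and $Q^\mu$ be the optimal discounted value functions under $\mu$. The regret of $\pi$ against $\mu$ is
$$R(\pi,\mu)=\lambda\langle\nu^\pi,V^\mu-V^{\pi,\mu}\rangle\in[0,1].$$

**Definition 1 ($\epsilon$-equilibrium).** The exploitability of $\pi$ is $\mathcal E(\pi)=R(\pi,\nu^\pi)$. The policy is an $\epsilon$-equilibrium if $\mathcal E(\pi)\le\epsilon$, and an equilibrium if $\mathcal E(\pi)=0$.

Up to the normalization $\lambda$, this is the objective used by Yardim et al. (2024). Since $\nu^\pi>0$, an equilibrium is optimal against $\nu^\pi$ from every initial state. Throughout, $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\Pi$ is the orthogonal projection onto $\mathbf 1^\perp$.

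### 2.1 Strongly Herding MFGs

**Definition 2.** A game is $\alpha$-strongly herding if there is $\rho>0$ such that, for all $\pi,\pi'$,
$$\ell(\pi')-\ell(\pi)\ \ge\ \rho\Big(J(\pi',\nu^\pi)-J(\pi,\nu^\pi)+\frac\alpha2\|\nu^{\pi'}-\nu^\pi\|^2\Big).\tag{1}$$

With $\alpha=0$ this is the fully herding condition of Zeng et al. (2025). It refers only to the average-reward game.

**Example 1.** The reward $r=q\mu(s)^p$, with $p>0$ and $0<q\le1$, is Example 1 of Zeng et al. (2025). It satisfies (1) with $\rho=p+1$ and some $\alpha>0$. The follow-the-crowd game is the case $p=q=1$, where $\alpha=1$.

**Example 2.** There is a two-state fully herding game that has no deterministic equilibrium for any $\gamma<1$. Hence no threshold exists without the requirement $\alpha>0$.

Both examples are verified in Appendix E.

## 3 ALGORITHM

Define $G(\mu)=\lambda\Pi V^\mu$. The usual relation between discounted and average rewards (Lemma 1) gives
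$$R(\pi,\mu)-R(\pi',\mu)=J(\pi',\mu)-J(\pi,\mu)-\langle G(\mu),\nu^{\pi'}-\nu^\pi\rangle.\tag{2}$$
Discounting therefore perturbs the average-reward game by a vector field $G$ with Lipschitz constant of order $\lambda$. This field need not be a gradient, and its rotation can make the population cycle.

Call two deterministic policies *adjacent* if they differ in exactly one state. We will show that on adjacent pairs every Lipschitz field is a gradient up to a quadratic error. The last term of (1) can absorb that error, which suggests changing one state at a time.

> **Algorithm 1: One-State Best Response**
>
> 1. Start from any deterministic policy $\pi_0$.
> 2. For $k=0,1,\dots$, compute $\mu_k=\nu^{\pi_k}$ and $V^{\mu_k}$.
> 3. If $R(\pi_k,\mu_k)\le\epsilon$, return $\pi_k$.
> 4. Otherwise, let $\pi_{k+1}$ minimize $R(\cdot,\mu_k)$ among the policies adjacent to $\pi_k$.

The model is assumed known. Each iteration solves one discounted Markov decision process and at most $SA$ linear systems.

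## 4 ASSUMPTIONS & ANALYSIS

**Assumption 1 (Uniform Geometric Ergodicity).** Every $P^\pi$ is irreducible and aperiodic. There are $C_0\ge1$ and $C_1\in(0,1)$ such that $d_{\rm TV}\big((P^\pi)^k(s,\cdot),\nu^\pi\big)\le C_0C_1^k$ for all $\pi,s,k$.

This is Assumption 1 of Zeng et al. (2025). It makes the following three quantities finite:
$$T=\frac{2C_0}{1-C_1},\qquad \tau=\sup_\pi\sum_{k\ge0}\|\Pi(P^\pi)^k\|,\qquad \chi=\max_{s,\pi,\pi'}\frac{\nu^\pi(s)}{\nu^{\pi'}(s)}.$$
The first two measure the mixing time in $\ell_1$ and $\ell_2$. The third is a distribution mismatch coefficient.

**Assumption 2 (Strong Herding and Lipschitz Continuity).** The game is $\alpha$-strongly herding with $\alpha>0$. There is $L>0$ such that $\|r^\pi(\mu)-r^\pi(\mu')\|\le L\|\mu-\mu'\|$ for all deterministic $\pi$ and all $\mu,\mu'\in\mathcal K$.

We call a kernel *nearly uniform* if all its transition probabilities lie in $[0.9/S,\,1.1/S]$.

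### 4.1 Main Results

**Theorem 1.** Suppose that Assumptions 1 and 2 hold and
$$H\ \ge\ \frac L\alpha\,\min\big\{\,8\chi^2\tau^5SA,\ \ 2^{13}S^6A^2T^3\,\big\}.\tag{3}$$
Then there is a function $\Phi$ on deterministic policies such that, for all adjacent $\pi,\pi'$,
$$\Phi(\pi')-\Phi(\pi)\ \ge\ R(\pi,\nu^\pi)-R(\pi',\nu^\pi).\tag{4}$$
A deterministic equilibrium exists, and Algorithm 1 with $\epsilon=0$ reaches one in finitely many steps. With $\epsilon>0$, the algorithm stops after at most $\chi S^2/\epsilon$ switches.

For the follow-the-crowd game $L/\alpha=1$. The second bound in (3) then depends only on $S$, $A$ and the mixing time, however small the stationary probabilities are. The first bound gives the following.

**Corollary 1.** A follow-the-crowd game with a nearly uniform kernel and $H\ge21SA$ has a deterministic equilibrium. Algorithm 1 finds an $\epsilon$-equilibrium within $2S^2/\epsilon$ switches.

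The next two theorems show that the order $SA$ cannot be improved.

**Theorem 2.** Let $S\ge8$, $A\ge2$ and $1<H\le SA/1100$. There is a follow-the-crowd game with these parameters and a nearly uniform kernel in which no equilibrium is deterministic and every equilibrium has the uniform mean field.

The welfare of a follow-the-crowd game is $\|\nu^\pi\|^2$. These agents therefore receive the least possible welfare in every equilibrium.

**Theorem 3.** Fix $\eta\in(0,1)$. Let $A=A(S)\ge2$ be polynomially bounded, and let $H=H(S)$ be rational with $2\le H\le(SA)^{1-\eta}$ for all large $S$. Suppose both functions are computable in time polynomial in $S$. Then it is PPAD-hard to compute an $(SA)^{-7}$-equilibrium, deterministic or randomized, of a follow-the-crowd game with these parameters and a nearly uniform kernel.

**Remark 1.** In the game of Theorem 2, the fully herding inequality fails when $J$ is replaced by the discounted return from any initial distribution of full support. Otherwise, a policy maximizing the discounted welfare among deterministic policies would be an equilibrium, since best responses can be taken deterministic. Discounting can thus remove the basic example from the fully herding class.

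**Remark 2.** The dependence on $SA$ comes from attraction to the crowd. For the crowd-averse reward $1-\mu(s)$, identity (2) shows that $\mu\in\mathcal K$ is an equilibrium mean field exactly when it minimizes $\langle\,\cdot\,,\mu+G(\mu)\rangle$ over $\mathcal K$. Equivalently, $\mu=\operatorname{proj}_{\mathcal K}(-G(\mu))$. By Lemma 1 this map is a contraction as soon as $H>\tau$. Reversing the sign of the interaction makes every instance in Theorem 3 contractive.

## 5 CONCLUSION

For nearly uniform follow-the-crowd games, the horizon that guarantees a deterministic equilibrium is $\Theta(SA)$. Unless all of PPAD is solvable in polynomial time, the horizon needed for efficient approximation has the same exponent.

We have not determined the optimal polynomial for ill-conditioned kernels, and the second bound in (3) is probably loose. Our positive results also assume that the transitions do not depend on the mean field.

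## A Notation and Basic Identities

Let $P=P^\pi$ and $x\perp\mathbf 1$. Assumption 1 gives $\|(P^\top)^kx\|_1\le2C_0C_1^k\|x\|_1$, and hence $\tau\le\sqrt S\,T$. Since $x=\sum_{k\ge0}(P^\top)^k(I-P^\top)x$ and $\tau\ge1+\|\Pi P\|$, we have
$$\|x\|\le\tau\|(I-P^\top)x\|,\qquad\|(I-P^\top)x\|\le\tau\|x\|,\qquad\|x\|_1\le T\|(I-P^\top)x\|_1.\tag{5}$$
For any other policy $\pi'$, stationarity gives
$$(I-P^\top)(\nu^{\pi'}-\nu^\pi)=\sum_s\nu^{\pi'}(s)\,(P^{\pi'}_s-P^\pi_s).\tag{6}$$

### A.1 Supporting Lemmas

The following lemmas are proved in Appendix D.

**Lemma 1.** Identity (2) holds, and
$$R(\pi,\mu)=\sum_{s,a}\nu^\pi(s)\,\pi(a\mid s)\,\big(V^\mu(s)-Q^\mu(s,a)\big).\tag{7}$$
If the reward satisfies the Lipschitz condition of Assumption 2, then $G$ is $\lambda L\tau$-Lipschitz on $\mathcal K$.

**Lemma 2.** If $\pi$ is deterministic and $R(\pi,\mu)>0$, then some adjacent $\pi'$ satisfies $R(\pi,\mu)-R(\pi',\mu)\ge R(\pi,\mu)/(\chi S)$.

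**Lemma 3.** Let $p_1,\dots,p_A$ be points of a Euclidean space and let $t>0$. There are points $u_1,\dots,u_A$ in their convex hull such that, for all $a,b$,
$$\|u_a-p_a\|\le(A-1)t,\qquad\|u_a-u_b\|\le(\|p_a-p_b\|-2t)_+.$$

A set of deterministic policies is *$\delta$-connected* if any two of its members are joined, within the set, by a chain of adjacent policies whose consecutive mean fields are at $\ell_1$ distance at most $\delta$.

**Lemma 4.** The mean fields of a $\delta$-connected set have $\ell_1$ diameter at most $16S^2AT\delta$.

## B Proofs of the Theorems

### B.1 Intermediate Results

**Proposition 1 (Discrete Poincaré lemma).** Let Assumption 1 hold, and let $F:\mathcal K\to\mathbb R^S$ be any $1$-Lipschitz map. There is a function $\Psi$ on deterministic policies such that, for all adjacent $\pi,\pi'$,
$$\big|\Psi(\pi')-\Psi(\pi)-\langle F(\nu^\pi),\nu^{\pi'}-\nu^\pi\rangle\big|\le\Gamma\,\|\nu^{\pi'}-\nu^\pi\|^2,$$
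where $\Gamma=\min\{4\chi^2\tau^4SA,\ 2^{12}S^5A^2T^2\}$.

**Proposition 2 (Realizing an asymmetry).** Let $d,b,n_0$ be positive integers, and put $S=2db+n_0$ and $\theta=b/S$. Let $M\in\mathbb R^{d\times d}$ satisfy $\|M\|\le\theta/10$. For each of $n_0$ *decision states* $i$ and each action $a$, let $\omega_{ia}\in\mathbb R^d$ have norm at most $2$. Put
$$Z=\sum_i\operatorname{conv}\{\omega_{ia}\}_a,\qquad z(\pi)=\sum_{i,a}\pi(a\mid i)\,\omega_{ia},\qquad \operatorname{gap}(z)=\max_{z'\in Z}\langle z'-z,(I+\lambda M)z\rangle.$$
There is a follow-the-crowd game on $S$ states, with a nearly uniform kernel, in which
$$\mathcal E(\pi)=\frac{\gamma b}{800S^4}\operatorname{gap}(z(\pi)).$$
In this game $\nu^\pi$ is uniform whenever $z(\pi)=0$. For rational data the game can be constructed in polynomial time.

Both propositions are proved in Appendix C.

### B.2 Proof of Theorem 1 and Corollary 1

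By Lemma 1, Proposition 1 applies to $G/(\lambda L\tau)$. After rescaling, we obtain a function $\Psi$ for the field $G$ with error at most $\Gamma\lambda L\tau\|\nu^{\pi'}-\nu^\pi\|^2$. Condition (3) and $\tau\le\sqrt S\,T$ give $\Gamma\lambda L\tau\le\alpha/2$.

Set $\Phi=\ell/\rho-\Psi$. For adjacent $\pi,\pi'$, the quadratic term in (1) absorbs the error, so
$$\Phi(\pi')-\Phi(\pi)\ge J(\pi',\nu^\pi)-J(\pi,\nu^\pi)-\langle G(\nu^\pi),\nu^{\pi'}-\nu^\pi\rangle.$$
By (2), this is (4).

Lemma 2 now shows that each switch of Algorithm 1 increases $\Phi$ by at least $\mathcal E(\pi_k)/(\chi S)>0$. No policy can repeat, so with $\epsilon=0$ the algorithm stops at a deterministic equilibrium.

Since $R\in[0,1]$, applying (4) in both directions shows that adjacent values of $\Phi$ differ by at most $1$. Thus $\max\Phi-\min\Phi\le S$. With $\epsilon>0$ there are therefore at most $\chi S^2/\epsilon$ switches.

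For the corollary, a nearly uniform kernel satisfies Assumption 1 by Doeblin's condition. Each $\nu^\pi$ is a mixture of rows, so $\chi\le11/9$. We also have $\|\Pi P^\pi\|\le\|P^\pi-\mathbf 1\mathbf 1^\top/S\|\le1/10$ and $\Pi(P^\pi)^k=(\Pi P^\pi)^k$ for $k\ge1$, so $\tau\le10/9$. Finally, $L=\alpha=1$ and $8(11/9)^2(10/9)^5<21$. ∎

### B.3 Proof of Theorem 2

Use Proposition 2 with $d=2$, $b=\lfloor S/8\rfloor$ and $n_0=S-4b$. Then $\theta\ge1/16$ and $n_0\ge S/2$. Identify $\mathbb R^2$ with $\mathbb C$, and let $M$ be multiplication by $\mathrm i/160$. The map $I+\lambda M$ rotates every nonzero vector through the angle
$$\psi=\arctan(\lambda/160)\ge\lambda/161.$$

Let $N=n_0A$, and let $\zeta=e^{2\mathrm i\varphi}$ be the $N$-th root of unity of least positive argument. Then
$$\varphi<\frac{3.2}{N}\le\frac{6.4}{SA}<\frac{1100}{161\,SA}\le\psi.$$

First take $\omega_{ia}=\zeta^{i+n_0a}$ for $0\le i<n_0$ and $0\le a<A$, and call the resulting sum $Z_0$. For a generic direction $y$, decision state $i$ maximizes $\langle\omega_{ia},y\rangle$ at its unique root within angle $n_0\varphi$ of $y$. Together these are $n_0$ consecutive roots, and every such block occurs for some $y$. The vertices of $Z_0$ are therefore
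$$\zeta^k(1+\zeta+\dots+\zeta^{n_0-1}),\qquad0\le k<N.$$
So $Z_0$ is a regular $N$-gon centered at $0$, with some circumradius $\varrho>0$ and inradius $\varrho\cos\varphi$.

Now add one small vector $z_0$ to all the vectors of a single decision state, so that $Z=z_0+Z_0$. Choose $z_0$ so that $|z_0|\le1$,
$$\varrho\cos\varphi-|z_0|>(\varrho+|z_0|)\cos\psi,$$
and $z(\pi)\ne0$ for every deterministic $\pi$. This is possible because $\psi>\varphi$ and there are finitely many deterministic policies.

The set $Z$ contains the disc about $0$ of radius $\varrho\cos\varphi-|z_0|$, and lies in the disc of radius $\varrho+|z_0|$. For nonzero $z\in Z$ and $y=(I+\lambda M)z$, we get
$$\operatorname{gap}(z)\ge|y|\big(\varrho\cos\varphi-|z_0|-(\varrho+|z_0|)\cos\psi\big)>0.$$
The equilibria are thus exactly the policies with $z(\pi)=0$. They exist because $0\in Z$. None is deterministic, and all have the uniform mean field. ∎

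### B.4 Proof of Theorem 3

A threshold game consists of a directed graph on $n$ vertices and a rational threshold $t\in(0,1)$. Write $g_j(x)=t-\sum_{l\to j}x_l$. Papadimitriou and Peng (2021, Theorem 4.7) prove that, for some constant $\epsilon_0>0$, it is PPAD-hard to find $x\in[0,1]^n$ such that, for every $j$,
$$g_j(x)>\epsilon_0\ \Rightarrow\ x_j\ge1-\epsilon_0,\qquad g_j(x)<-\epsilon_0\ \Rightarrow\ x_j\le\epsilon_0.\tag{8}$$
We may take $\epsilon_0$ rational and at most $1$.

We encode each $x_j$ by a point near a short circular arc. On a circle about the origin, the symmetric part of the interaction exerts no tangential force, so the asymmetry decides where the point moves.

**Parameters.** Put $u_0=\epsilon_0/10$ and
$$p(u)=\Big(\frac{1-u^2}{1+u^2},\frac{2u}{1+u^2}\Big).$$
Write $p(u_0)=(\cos\Theta,h)$, where $\Theta=2\arctan u_0$, and let $c_0=\epsilon_0^2h/200$. Choose an integer $k$, polynomial in $n$, so that $S=5nk$ satisfies $S^\eta\ge10n^3/c_0$ and is large enough for the hypothesis on $H$.

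Use Proposition 2 with $d=2n$, $b=k$ and $n_0=nk$, so that $\theta=1/(5n)$. Put $N=k(A-1)$ and $p_m=p(mu_0/N)$ for $0\le m\le N$. These are rational points of the unit circle, and their consecutive angles differ by at most $2u_0/N$.

**Action vectors.** View $\mathbb R^d$ as $n$ planes. Index the decision states by $(j,l)$, with $1\le j\le n$ and $0\le l<k$. Action $a\in\{0,\dots,A-1\}$ at $(j,l)$ has the vector
$$p_{l(A-1)+a}-p_{l(A-1)}+\mathbf 1_{\{l=0\}}\,p_0$$
in plane $j$, and is zero in the other planes.

Then $Z$ is a product of $n$ copies of a planar set $Z_1$. This set contains $p_0,\dots,p_N$: to obtain $p_{l(A-1)+a}$, take action $A-1$ before state $l$, action $a$ at state $l$, and action $0$ afterwards. Moreover,
$$Z_1\subseteq\Big\{p_0+\sum_{m=1}^N\xi_m(p_m-p_{m-1}):\ \xi\in[0,1]^N\Big\}.$$
Hence every $(c,w)\in Z_1$ has $\cos\Theta\le c\le1$ and $0\le w\le h$.

The set $Z_1$ also lies in the unit disc. To see this, take a unit vector $y$, set $p_{N+1}=-p_0$, and write $f_m=\langle p_m,y\rangle$. For $z\in Z_1$,
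$$\langle z,y\rangle\le f_0+\sum_{m=1}^{N+1}(f_m-f_{m-1})_+=\frac12\sum_{m=1}^{N+1}|f_m-f_{m-1}|\le1.$$
The last step holds because $\langle\cdot,y\rangle$ has total variation $2$ along a half circle.

**The asymmetry.** Write $z_j=(c_j,w_j)$ for the component of $z$ in plane $j$, and put $x_j=w_j/h$. Define
$$\tilde g_j(z)=tc_j-\sum_{l\to j}\frac{w_l}h,\qquad(Mz)_j=\big(0,\beta\tilde g_j(z)\big),\qquad\beta=\frac{\epsilon_0h}{100n^2}.$$
The Frobenius norm gives $\|M\|\le2\beta n/h\le\theta/10$, as required. For $z\in Z$ we have $x\in[0,1]^n$, $|\tilde g_j|\le n$, and
$$|\tilde g_j(z)-g_j(x)|\le1-\cos\Theta\le\epsilon_0/2.$$

**Decoding.** Let $z=z(\pi)$, and suppose that $x$ violates (8) at $j$. In plane $j$, the vector $(I+\lambda M)z$ equals $y=(c_j,w_j+e)$, where $e=\lambda\beta\tilde g_j(z)$. We have
$$e_*\le|e|\le\epsilon_0h,\qquad e_*:=\frac{\lambda\beta\epsilon_0}2=\frac{c_0}{n^2H}.$$
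The choice of $k$ and the bound on $H$ give $e_*\ge10n/(SA)\ge1/N$.

Either $e>0$ and $w_j<(1-\epsilon_0)h$, or $e<0$ and $w_j>\epsilon_0h$. In both cases $0\le w_j+e\le h$. Since $c_j\ge\cos\Theta$, the angle of $y$ lies in $[0,\Theta]$. Some $p_m$ is therefore within angle $u_0/N$ of $y$, and
$$\langle p_m,y\rangle\ge\|y\|\,(1-e_*^2/200).$$

On the other hand, $c_j\ge1/2$, $\|z_j\|\le1$ and $1/2\le\|y\|\le2$. The sine of the angle between $z_j$ and $y$ is $c_j|e|/(\|z_j\|\|y\|)\ge e_*/4$. Thus
$$\langle z_j,y\rangle\le\|y\|\,(1-e_*^2/32).$$

The other planes contribute nonnegative amounts to the gap, so $\operatorname{gap}(z)\ge e_*^2/80$. Using $\gamma\ge1/2$, $A\ge2$ and $SA>80$,
$$\mathcal E(\pi)\ge\frac{1}{1600S^4}\cdot\frac{100}{80(SA)^2}\ge\frac1{80(SA)^6}>(SA)^{-7}.$$
Every $(SA)^{-7}$-equilibrium therefore yields a solution of (8). All the data are rational and of polynomial size. ∎

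## C Proofs of the Propositions

### C.1 Proof of Proposition 1

We give one construction for each term in $\Gamma$. For an adjacent pair, write $\Delta=\nu^{\pi'}-\nu^\pi$.

**First construction.** Let $\bar\nu(s)=\max_\pi\nu^\pi(s)$, and define
$$D(\pi,\pi')=\sum_s\bar\nu(s)\,\|P^\pi_s-P^{\pi'}_s\|.$$
By (5) and (6),
$$\|\nu^{\pi'}-\nu^\pi\|\le\tau D(\pi,\pi')\ \text{ for all pairs},\qquad D(\pi,\pi')\le\chi\tau\|\Delta\|\ \text{ for adjacent pairs}.\tag{9}$$

If $D$ vanishes on all adjacent pairs, take $\Psi=0$. Otherwise, let $2t_0$ be its least positive value on such pairs, and put $t_j=2^jt_0$.

At each state $s$, apply Lemma 3 to the $A$ points $\bar\nu(s)P_{sa}$ with parameter $t_0$. Apply it to the resulting points with parameter $t_1$, and continue in this way. After some number $j_*$ of rounds, the points at each state coincide.

The moved points stay in the original convex hull. After division by $\bar\nu(s)$, they are therefore transition rows of randomized policies. Given a deterministic $\pi$, let $\pi^{(j)}$ be a policy that uses, at each $s$, the row obtained from action $\pi(s)$ after $j$ rounds. Then
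$$D(\pi^{(j)},\pi^{(j+1)})\le S(A-1)t_j.\tag{10}$$

For $x,y\in\mathcal K$, put $\Omega(x,y)=\frac12\langle F(x)+F(y),y-x\rangle$. This is antisymmetric, and expansion gives
$$\Omega(x,y)+\Omega(y,z)+\Omega(z,x)=\tfrac12\langle F(y)-F(x),z-x\rangle-\tfrac12\langle F(z)-F(x),y-x\rangle.$$
By cyclic symmetry, the circulation around a triangle is at most the product of any two of its side lengths in absolute value.

Writing $x_j=\nu^{\pi^{(j)}}$, define
$$\Psi(\pi)=-\sum_{j<j_*}\Omega(x_j,x_{j+1}).$$
Let $\pi'$ be adjacent to $\pi$, with corresponding sequence $y_j$, and put $\delta=D(\pi,\pi')$. If $\delta=0$, the two sequences agree and there is nothing to prove.

Otherwise, let $m$ be the least index with $2t_m\ge\delta$. Then $t_m\le\delta$, so $\sum_{j\le m}t_j\le2\delta$. By Lemma 3 and (9), $\|x_j-y_j\|\le\tau\delta$ for all $j$, and $x_j=y_j$ for $j>m$.

Let $\sigma_j$ be the circulation of $\Omega$ around the quadrilateral $x_j,y_j,y_{j+1},x_{j+1}$. It vanishes for $j>m$. Splitting the quadrilateral into two triangles and using (9) and (10) gives
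$$|\sigma_j|\le2\tau^2\delta\,S(A-1)t_j.$$
The sum of the $\sigma_j$ over $j<j_*$ telescopes to $\Omega(x_0,y_0)-\Psi(\pi')+\Psi(\pi)$. Hence
$$|\Psi(\pi')-\Psi(\pi)-\Omega(x_0,y_0)|\le4S(A-1)\tau^2\delta^2\le4S(A-1)\chi^2\tau^4\|\Delta\|^2.$$
Finally, $|\Omega(x_0,y_0)-\langle F(x_0),\Delta\rangle|\le\|\Delta\|^2/2$. Since $\chi,\tau\ge1$, the total error is at most $4\chi^2\tau^4SA\|\Delta\|^2$.

**Second construction.** Put $\Lambda=16S^2AT$. For each integer $j\le1$, partition the deterministic policies into maximal $2^j$-connected sets. These partitions are nested, and there is a single set at level $1$.

Choose a representative of each set. Let $x_j(\pi)$ be the mean field of the representative of the set containing $\pi$. Choose $j_0\le0$ so that $2^{j_0}$ is smaller than every positive value of $\|\Delta\|_1$. Then $x_{j_0}(\pi)=\nu^\pi$. Define
$$\Psi(\pi)=\sum_{j=j_0}^0\big\langle F(x_{j+1}(\pi)),\ x_j(\pi)-x_{j+1}(\pi)\big\rangle.$$

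If an adjacent pair has $\Delta=0$, its two sums agree. Otherwise, choose $m$ with $2^{m-1}<\|\Delta\|_1\le2^m$. The terms with $j\ge m$ agree in $\Psi(\pi)$ and $\Psi(\pi')$.

In the remaining terms, replace every value of $F$ by $F(\nu^\pi)$. The difference of the two sums then telescopes to $\langle F(\nu^\pi),\Delta\rangle$. By Lemma 4, the replacement changes $F$ by at most $\Lambda2^m$, and the $j$-th displacement has norm at most $\Lambda2^{j+1}$. The total error is at most
$$2\sum_{j<m}\Lambda^2\,2^m2^{j+1}\le4\Lambda^24^m\le16\Lambda^2\|\Delta\|_1^2\le2^{12}S^5A^2T^2\|\Delta\|^2.\qquad∎$$

### C.2 Proof of Proposition 2

Besides the decision states, take $2d$ pools of $b$ *signal states*, labeled $1^\pm,\dots,d^\pm$. Let column $j$ of $U\in\mathbb R^{S\times d}$ equal $+1$ on pool $j^+$, $-1$ on pool $j^-$, and $0$ elsewhere. Then $U^\top\mathbf 1=0$ and $U^\top U=2bI$. Write $u(s)^\top$ for row $s$ of $U$.

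Put $K=-(I-\gamma M)^{-1}M$ and $\sigma=\theta/20$. Define
$$P_{sa}=\frac{\mathbf 1}S+\frac1{2b}U\phi(s,a),\qquad\phi(s,a)=\begin{cases}K^\top u(s),&s\text{ a signal state},\\ \sigma(I-K^\top)\omega_{sa},&s\text{ a decision state}.\end{cases}$$
Since $\theta\le1/2$, we have $\|K\|\le\theta/9$ and $\|\phi(s,a)\|\le\theta/5$. Each $P_{sa}$ sums to one and differs from $\mathbf 1/S$ by at most $1/(10S)$ in each entry. The kernel is therefore nearly uniform.

**Mean field.** Since $\nu^\pi$ is a mixture of rows, it has the form
$$\nu^\pi=\frac{\mathbf 1}S+\frac1{2b}U\xi,\qquad\xi=\sum_{s,a}\nu^\pi(s)\pi(a\mid s)\phi(s,a).$$
In particular, each decision state has mass $1/S$, and $U^\top\nu^\pi=\xi$. Substituting the definition of $\phi$ gives
$$\xi=K^\top\xi+\frac\sigma S(I-K^\top)z(\pi).$$
Hence $\xi=\sigma z(\pi)/S$, and $\nu^\pi$ is uniform when $z(\pi)=0$.

**Values.** Let $\mu=\nu^\pi$ and $v=U^\top V^\mu$, and let $\bar V$ be the mean of the entries of $V^\mu$. All actions at a signal state are identical, so
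$$V^\mu(s)=\mu(s)+\gamma\bar V+\frac\gamma{2b}u(s)^\top Kv.$$
Multiplying by $u(s)$ and summing over the signal states gives $v=\xi+\gamma Kv$.

The choice of $K$ gives $I-\gamma K=(I-\gamma M)^{-1}$ and $I-K=(I-\gamma M)^{-1}(I+\lambda M)$. These matrices commute, so $(I-K)v=(I+\lambda M)\xi$. At a decision state $i$, up to a term independent of $a$,
$$Q^\mu(i,a)=\frac{\gamma\sigma}{2b}\langle\omega_{ia},(I-K)v\rangle=\frac{\gamma\sigma^2}{2bS}\langle\omega_{ia},(I+\lambda M)z(\pi)\rangle.$$

Substitute this into (7). Signal states contribute nothing, and each decision state has weight $1/S$. Thus
$$\mathcal E(\pi)=\frac{\gamma\sigma^2}{2bS^2}\operatorname{gap}(z(\pi))=\frac{\gamma b}{800S^4}\operatorname{gap}(z(\pi)).$$
The construction uses only rational matrix operations. ∎

## D Proofs of the Lemmas

### D.1 Proof of Lemma 1

Stationarity gives $\lambda\langle\nu^\pi,V^{\pi,\mu}\rangle=J(\pi,\mu)$, so
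$$R(\pi,\mu)=\lambda\langle\nu^\pi,V^\mu\rangle-J(\pi,\mu).$$
Subtracting two such identities proves (2). Averaging $Q^\mu(s,a)=r(s,a,\mu)+\gamma\langle P_{sa},V^\mu\rangle$ with weights $\nu^\pi(s)\pi(a\mid s)$ proves (7).

For the Lipschitz bound, interpolate linearly between the reward tables at $\mu$ and $\mu'$. The parameters at which a given deterministic policy is optimal form a closed interval, and finitely many such intervals cover $[0,1]$. The optimal value is therefore continuous and piecewise affine.

On each piece its derivative is $(I-\gamma P^\pi)^{-1}(r^\pi(\mu')-r^\pi(\mu))$ for some deterministic $\pi$. Since $\|\Pi(I-\gamma P^\pi)^{-1}\|\le\tau$, integration proves the claim. ∎

### D.2 Proof of Lemma 2

By (7), $R(\cdot,\mu)$ is the average cost for the cost function $c=V^\mu-Q^\mu$. Let $h$ solve the Poisson equation of $\pi$ for this cost, and set
$$B(s,a)=h(s)+R(\pi,\mu)-c(s,a)-\langle P_{sa},h\rangle.$$
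Then $B(s,\pi(s))=0$. For every deterministic $\pi'$, stationarity gives
$$\sum_s\nu^{\pi'}(s)B(s,\pi'(s))=R(\pi,\mu)-R(\pi',\mu).$$

Apply this to a deterministic best response $\pi^*$, whose regret is zero. Some state $s$ has $\nu^{\pi^*}(s)B(s,\pi^*(s))\ge R(\pi,\mu)/S$. Let $\pi'$ agree with $\pi^*$ at $s$ and with $\pi$ elsewhere. The regret decreases by
$$\nu^{\pi'}(s)B(s,\pi^*(s))\ge R(\pi,\mu)/(\chi S).\qquad∎$$

### D.3 Proof of Lemma 3

Let $(u_a)$ be the unique minimizer of the convex clustering objective
$$\frac12\sum_a\|u_a-p_a\|^2+t\sum_{a<b}\|u_a-u_b\|.$$
Projecting all the $u_a$ onto the convex hull of the $p_a$ cannot increase the objective. The minimizer therefore lies in that hull.

The optimality conditions are
$$p_a=u_a+t\sum_{b\ne a}e_{ab},$$
where $e_{ab}=-e_{ba}$ is a subgradient of the norm at $u_a-u_b$. Since $\|e_{ab}\|\le1$, the first bound follows.

Suppose $w=u_a-u_b\ne0$. Then $\langle e_{ab}-e_{ba},w\rangle=2\|w\|$. For every other index $c$, monotonicity of the subdifferential gives $\langle e_{ac}-e_{bc},w\rangle\ge0$. Hence
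$$\|p_a-p_b\|\,\|w\|\ge\langle p_a-p_b,w\rangle\ge\|w\|^2+2t\|w\|,$$
which proves the second bound. ∎

### D.4 Proof of Lemma 4

Let $\mathcal C$ be $\delta$-connected. Define the entrywise minima
$$\underline\nu=\min_{\pi\in\mathcal C}\nu^\pi,\qquad\underline P=\min_{\pi\in\mathcal C}P^\pi,$$
and put
$$m=\|\underline\nu\|_1,\qquad\beta=\sum_s\underline\nu(s)\,(1-\|\underline P_s\|_1).$$

Consider a step in a connecting chain that changes the action at $s$ from $a$ to $b$. By (6),
$$\underline\nu(s)\,\|P_{sa}-P_{sb}\|_1\le2\delta.$$
The actions used at $s$ by members of $\mathcal C$ are connected by such steps. Add them one at a time along a spanning tree. Each addition lowers the mass of the entrywise minimum by at most $\frac12\|P_{sa}-P_{sb}\|_1$. Summing over the tree and over $s$ gives $\beta\le SA\delta$.

For every $\pi\in\mathcal C$, we have $\underline P^\top\underline\nu\le(P^\pi)^\top\underline\nu\le\nu^\pi$ entrywise. Minimizing over $\pi$ gives $\underline P^\top\underline\nu\le\underline\nu$.

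Thus $\underline\nu$ and $(P^\pi)^\top\underline\nu$ both have mass $m$, and both dominate $\underline P^\top\underline\nu$, which has mass $m-\beta$. Their $\ell_1$ distance is therefore at most $2\beta$. Applying (5) to the zero-sum vector $\underline\nu-m\nu^\pi$ gives
$$\|\underline\nu-m\nu^\pi\|_1\le2T\beta.$$

Each entry of this vector is at most $T\beta$. For a given $s$, choose $\pi$ with $\nu^\pi(s)=\underline\nu(s)$ to obtain $(1-m)\underline\nu(s)\le T\beta$. Summing over $s$,
$$m(1-m)\le S^2AT\delta.\tag{11}$$

If $S^2AT\delta>1/8$, the lemma follows from the trivial diameter bound $2$. Otherwise, (11) excludes $m\in[1/4,3/4]$ for every $\delta$-connected set.

Build $\mathcal C$ from a single policy, for which $m=1$, by adding one policy at a time while keeping the set $\delta$-connected. Each addition lowers $m$ by at most $\delta/2\le1/16$. Hence $m>3/4$ throughout.

Every $\nu^\pi$ with $\pi\in\mathcal C$ dominates $\underline\nu$. By (11), the diameter is at most $2(1-m)\le\frac83S^2AT\delta$. ∎

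## E Details for the Examples

**Example 1.** Put $f(\mu)=\frac q{p+1}\sum_s\mu(s)^{p+1}$. Then $\ell(\pi)=(p+1)f(\nu^\pi)$ and $J(\pi',\mu)=\langle\nu^{\pi'},\nabla f(\mu)\rangle$. So (1), with $\rho=p+1$, is the strong convexity inequality for $f$ on $\mathcal K$.

The Hessian of $f$ is diagonal, with entries $pq\,\mu(s)^{p-1}$. We may take $\alpha$ and $L$ to be the minimum and maximum of these entries over $\mathcal K$. For $p=q=1$, both equal $1$.

**Example 2.** Let action $a_i$ lead to state $s_i$ with probability $3/4$, from either state. Put $h_\mu=(\mu(s_1)-3/5,\ 0)$ and
$$r(s,a,\mu)=\tfrac12+h_\mu(s)-\langle P_{sa},h_\mu\rangle\in[0,1].$$
Then $J\equiv1/2$, so the game is fully herding.

The vector $V^{\pi,\mu}-h_\mu$ is the discounted value of the reward $\frac12-\lambda\langle P_{sa},h_\mu\rangle$, which does not depend on the current state. The unique best response is therefore to play $a_1$ always when $\mu(s_1)<3/5$, and $a_2$ always when $\mu(s_1)>3/5$.

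Always playing $a_1$ induces $\mu(s_1)=3/4$. The other three deterministic policies induce $\mu(s_1)\in\{1/4,1/2\}$. None of the four is a best response to its own mean field. ∎
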